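# Order versus Storage for Weighted-Newton Methods with Constant Coefficients in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far the order of a weighted-Newton method can be raised when only a few Jacobians can be stored. The methods considered use one function value and $m$ first derivatives per iteration, combined by sums, products and inverses with constant coefficients. Their order at nonsingular zeros of smooth maps is at most $2m$. Suppose that at most $r$ operators are held at each evaluation. We prove that the best order then falls short of $2m$ by at least $c\sqrt{m/r}-\log m-2$, with an absolute constant $c>0$. We construct methods for which the loss is $O(1+\sqrt{m\log(2r)/r})$. In particular, the maximal order is $2m-\Theta(\sqrt m)$ for every fixed $r$, including $r=1$. If only the derivative values themselves may be stored, the loss is $\min(\sqrt m,m/r)$ up to multiplicative and additive constants. The lower bounds use polynomial systems in three unknowns, and the general one rests on a $p$-adic property of nearly Gaussian quadrature nodes.

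**Mathematics Subject Classification:** 65J15, 65H10, 65Y20

**Keywords:** Weighted-Newton method, Maximal order, Low-storage methods, Lower bounds, Banach spaces

## 1 Introduction

Let $f$ be a $C^\infty$ map from an open subset of a real Banach space $E$ into $E$, and let $x^*$ be a zero of $f$ at which $f'(x^*)$ is invertible. A weighted-Newton method for computing $x^*$ iterates a function

$$F(x)=x-f'(x)^{-1}G(x)f(x),\tag{1}$$

whose weight $G(x)$ is a bounded operator. Ouarit, Souissi and Ziani [12] built weights of orders three and four from two values of $f'$. They remarked that the technique extends to higher orders.

**Remark 1.1** One of the cubic families of [12] reads

$$F(x)=x-(1-\lambda)f'(x)^{-1}f(x)-\lambda f'(y)^{-1}f(x),\qquad y=x-\tfrac1{2\lambda}f'(x)^{-1}f(x).\tag{2}$$

Here $f'(x)$ can be erased before $f'(y)$ is evaluated. The fourth order family WNM$_\theta$ of [12] makes the same number of evaluations, but it needs both derivatives at once. For a large dense system a derivative takes far more space than a vector. This suggests asking how much of the order of a weighted-Newton method must be paid for with storage.

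For scalar equations, Jarratt [8] reached order four with one value of $f$ and two of $f'$. Brent [2] reached order $2m$ with one value of $f$ and $m$ of $f'$. Jarratt's method was carried over to Banach spaces in [1], and many methods have been derived from quadrature formulae (see [7, 14] for example). The recent proofs of the Kung–Traub and Cordero–Torregrosa conjectures [5, 4] bound the order by the number of evaluations, with no restriction on storage. Low-storage schemes are a classical subject for Runge–Kutta methods [15], but we know of no earlier bound relating the order of (1) to the number of stored operators.

Let $p(m,r)$ be the maximal order of a method with constant coefficients that uses one value of $f$ and $m$ values of $f'$, and holds at most $r$ operators at each evaluation. The stored operators may be arbitrary rational expressions in earlier derivatives; Definition 2.1 gives the precise model. We prove that, for all $m,r\ge1$,

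$$c\sqrt{\frac mr}-\log m-2\ \le\ 2m-p(m,r)\ \le\ 6\sqrt{\frac{m\,(1+\lceil\log_2r\rceil)}{r}}+2,\tag{3}$$

where $c>0$ is an absolute constant. Let $p_0(m,r)$ be the maximal order when only values of $f'$ may be stored. We also prove that

$$\frac14\min\Big(\sqrt m,\frac mr\Big)-2\ \le\ 2m-p_0(m,r)\ \le\ 6\min\Big(\sqrt m,\frac mr\Big)+2.\tag{4}$$

Thus one derivative at a time is enough to come within $O(\sqrt m)$ of Brent's scalar order, and no fixed amount of storage reduces the loss below a multiple of $\sqrt m$.

Section 2 describes the class of methods and derives necessary order conditions. Section 3 constructs methods that store a single derivative. Section 4 uses them to obtain nearly maximal order. Section 5 proves the order barriers. Section 6 collects the results and compares the costs.

## 2 General framework

We first say which methods are allowed.

**Definition 2.1** A *scheme with $m$ derivatives* is a finite list of instructions, the same for all $E$, $f$ and $x$. At the start, the vector $f(x)$ and the operator $I$ are available. Each instruction creates one of the following:

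- (a) a linear combination, with constant real coefficients, of available vectors or of available operators;
- (b) the product of two available operators, the inverse of one, or the image of an available vector under one;
- (c) the operator $f'(x+v)$, where $v$ is an available vector.

There are $m$ instructions of type (c), and the first has $v=0$. The result is $F(x)=x+v$ for some available vector $v$.

The scheme has *order* $p$, a positive integer, if for all $E,f,x^*$ as in Section 1 the required inverses exist at $x=x^*$ and $F(x)-x^*=O(\|x-x^*\|^p)$.

It has *storage* $r$ if, at each instruction (c), at most $r-1$ of the operators created earlier are retained and the others cease to be available. The identity and all vectors remain available. The scheme is *plain* if every retained operator is itself a value of $f'$.

Every vector of a scheme is an operator applied to $f(x)$, so $F$ has the form (1). The numbers $p(m,r)$ and $p_0(m,r)$ are the maximal orders of schemes, and of plain schemes, with $m$ derivatives and storage $r$. Both are nondecreasing in $m$ and $r$. A scheme with storage 1 is plain.

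We attach to each scheme of order $p$ an array of constants, in the manner of a Runge–Kutta tableau [3]. Run the instructions in $\mathbb R^3$, replacing $f(x)$ by $(-h,0,0)^T$ and the $j$-th derivative by

$$\begin{pmatrix}1&0&0\\-\xi_j&1&0\\-\zeta_j&-\eta_j&1\end{pmatrix},$$

where $h,\xi_j,\eta_j,\zeta_j$ are independent variables. All operators and vectors then have the forms

$$\begin{pmatrix}\alpha&0&0\\L_1(\xi)&\alpha&0\\L_3(\zeta)+K(\eta,\xi)&L_2(\eta)&\alpha\end{pmatrix},\qquad h\begin{pmatrix}\alpha\\L_1(\xi)\\L_3(\zeta)+K(\eta,\xi)\end{pmatrix}.\tag{5}$$

Here $\alpha$ is a constant, the $L_i$ are linear forms and $K$ is a bilinear form, all depending on the object. Only the variables of derivatives already evaluated occur in them.

Indeed, linear combinations and products preserve (5). An operator $\alpha I+U$ that is inverted has $\alpha\ne0$, because $\alpha I$ is its value for $f(x)=x$. Its inverse $\alpha^{-1}I-\alpha^{-2}U+\alpha^{-3}U^2$ again has the form (5).

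We write the first two components of the vector used in the $j$-th instruction (c), and the third component of the final vector, as

$$hc_j,\qquad h\sum_{l<j}A_{jl}\xi_l,\qquad h\Big(\sum_jb_j\zeta_j+\sum_{j,l}B_{jl}\eta_j\xi_l\Big).\tag{6}$$

This defines real constants $c_j,A_{jl},b_j,B_{jl}$, with $c_1=0$. As in linear systems theory [6], storage bounds the ranks of off-diagonal blocks.

**Lemma 2.2** If the scheme has storage $r$ and $1\le i<m$, then the block $(B_{jl})_{j\le i<l}$ has rank at most $r-1$. If the scheme is also plain, this block has at most $r-1$ nonzero rows.

**Proof.** Put $h=1$, $\zeta=0$, $\xi_l=0$ for $l\le i$, and $\eta_j=0$ for $j>i$. By (5), the vectors available at the $(i+1)$-th evaluation do not depend on $\eta$. Each retained operator depends on $\eta$ through a single linear form.

If $\eta$ annihilates these forms, the rest of the run is the same as for $\eta=0$. Hence $\sum_{j\le i<l}B_{jl}\eta_j\xi_l=0$ for all $\xi$. There are at most $r-1$ forms, which bounds the rank. For a plain scheme each form is $-\eta_j$ for some $j$, so all other rows vanish. ∎

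**Theorem 2.3** Let the scheme have order $p$. Let $\psi$ be a polynomial of degree at most $k$, where $k\ge1$, with $\psi(0)=0$. Put

$$s_j=\sum_{l<j}A_{jl}\psi'(c_l),\qquad \beta_j=\sum_{l=1}^mB_{jl}\psi'(c_l).\tag{7}$$

Then every linear combination $g(t,s)$ of monomials $t^as^b$ with $a+kb<p$ satisfies

$$g(1,\psi(1))-g(0,0)=\sum_{j=1}^m\big[b_j\,g_t(c_j,s_j)+\beta_j\,g_s(c_j,s_j)\big].\tag{8}$$

**Proof.** Apply the scheme to

$$f(t,s,y)=\big(t-1,\ s-\psi(t),\ y-g(t,s)\big)$$

at the point $x=\big(1-h,\ \psi(1-h),\ g(1-h,\psi(1-h))\big)$. Then $f(x)=(-h,0,0)$ and $x-x^*=O(h)$. By (6), the first two coordinates of the $j$-th evaluation point are

$$t_j(h)=1-h+c_jh,\qquad s_j(h)=\psi(1-h)+h\sum_{l<j}A_{jl}\psi'(t_l(h)).$$

The variables $\xi_j,\eta_j,\zeta_j$ take the values of $\psi',g_s,g_t$ at that point.

The polynomials $t_j(h)$ and $s_j(h)$ have degrees at most $1$ and $k$. By (6), the third component of $F(x)-x^*$ is therefore a polynomial in $h$ of degree less than $p$. It is $O(h^p)$, so it vanishes identically. Its value at $h=1$ gives (8). ∎

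**Corollary 2.4** For a scheme with $m$ derivatives and order $p$,

$$\int_0^1q(t)\,dt=\sum_{j=1}^mb_jq(c_j)\qquad\text{whenever }\deg q\le p-2.\tag{9}$$

The *loss* $D=2m-p$ is nonnegative. The set $Y$ of indices $j$ such that $c_j=1$, or $c_j=c_l$ for some $l\ne j$, has at most $D+1$ elements.

**Proof.** Formula (9) is (8) for $g$ independent of $s$. Let the $c_j$ take $m_0$ distinct values. The polynomial $t\prod(t-c)^2$, where $c$ runs over the nonzero values, has degree $2m_0-1$ and violates the equality in (9). Hence $p\le2m_0\le2m$.

At most $2(m-m_0)\le D$ indices share their value with another index. At most one further index has $c_j=1$. ∎

## 3 Generating methods that store a single derivative

In Sections 3 and 4 we write $h=\|x-x^*\|$. Implied constants may depend on $f$ and on the scheme, but not on $x$. Estimates for functions of $t$ are uniform on $[0,1]$. The symbol $O_1(h^k)$ means that a function and its first $t$-derivative are both $O(h^k)$.

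As in [7, 14], we recover values of $f$ by integrating its derivative. We integrate along a curve, which is corrected as the computation proceeds so that it ends closer and closer to $x^*$. A polynomial curve $\gamma:[0,1]\to E$, depending on $x$, is called *admissible* if $\gamma(0)=x$ and $\gamma^{(k)}=O(h^k)$ for all $k\ge1$.

**Lemma 3.1** Let $\gamma$ be admissible, and put $\varphi=f\circ\gamma$ and $J=f'\circ\gamma$.

(a) If a fixed quadrature rule with nodes $\theta_j\in[0,1]$ and weights $\alpha_j$ is exact on $[0,1]$ up to degree $k-2\ge0$, then

$$f(\gamma(1))=f(x)+\sum_j\alpha_j\varphi'(\theta_j)+O(h^k).$$

(b) Let $d=O(h^a)$ be a vector. If $Q$ is the Lagrange interpolant of $J(t)d$ at $k\ge1$ fixed distinct points of $[0,1]$, then $Q-Jd=O_1(h^{a+k})$.

**Proof.** The chain rule gives $\varphi^{(k)}=O(h^k)$ and $J^{(k)}=O(h^k)$. By Taylor's formula, $\varphi'$ is a polynomial of degree at most $k-2$ plus $O(h^k)$. Likewise $Jd$ is a polynomial of degree at most $k-1$ plus $O_1(h^{a+k})$. Quadrature and interpolation are fixed bounded linear operations, and they are exact on these polynomials. ∎

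Fix integers $w\ge1$ and $R\ge0$, and distinct numbers

$$\tau_1=0,\ \tau_2,\dots,\tau_{Rw},\ \sigma_1,\dots,\sigma_{w-1}\in[0,1).$$

For $1\le k\le R$ and $1\le n\le Rw$, put

$$\ell_k(t)=\prod_{j=1}^{kw}\frac{t-\tau_j}{1-\tau_j},\qquad \lambda_n=\ell_{\lceil n/w\rceil}.$$

The polynomial $\lambda_n$ has degree at most $n+w-1$. It vanishes at $\tau_1,\dots,\tau_n$ and equals $1$ at $t=1$.

Suppose that a point $z_0=x^*+O(h^w)$ is given. Put $d_0=z_0-x$ and $\gamma_0(t)=x+td_0$. For $n=1,\dots,Rw$ we perform the following step, in which $\nu$ denotes the largest of the numbers $(2^e-1)w$, $e=0,1,\dots$, that is smaller than $n$.

1. If $n=\nu+1$, compute the vectors $u_i=f'(\gamma_\nu(\sigma_i))\,\gamma_\nu'(\sigma_i)$ for $1\le i<w$. Otherwise keep the previous $u_i$.

2. Evaluate $J_n=f'(\gamma_{n-1}(\tau_n))$ and record the vectors $J_nd_l$ for $0\le l<n$. For $1\le l<n$, let $Q_l$ be the polynomial of degree at most $n-l$ with $Q_l(\tau_j)=J_jd_l$ for $l\le j\le n$.

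3. Let $\alpha_j,\alpha_i'$ be the weights of the interpolatory rule on $[0,1]$ with nodes $\tau_1,\dots,\tau_n,\sigma_1,\dots,\sigma_{w-1}$. Compute

$$\rho_n=f(x)+\sum_{j=1}^n\alpha_j\Big[J_jd_0+\sum_{l=1}^{n-1}\lambda_l'(\tau_j)Q_l(\tau_j)\Big]+\sum_{i=1}^{w-1}\alpha_i'\Big[u_i+\sum_{l=\nu+1}^{n-1}(\lambda_lQ_l)'(\sigma_i)\Big].\tag{10}$$

4. Put $d_n=-J_n^{-1}\rho_n$, $z_n=z_{n-1}+d_n$ and $\gamma_n=\gamma_{n-1}+\lambda_nd_n$. Record $J_nd_n=-\rho_n$.

The right-hand side of (10) is a combination of recorded vectors with constant coefficients. Each derivative can therefore be discarded before the next one is evaluated. The properties of $\lambda_n$ give

$$\gamma_n(1)=z_n,\qquad f'(\gamma_n(\tau_j))=J_j\quad(j\le n).\tag{11}$$

**Lemma 3.2** For $0\le n\le Rw$, the curve $\gamma_n$ is admissible and $z_n=x^*+O(h^{n+w})$.

**Proof.** This holds for $n=0$. Assume it for all indices below $n$, so that $d_l=O(h^{l+w-1})$ for $1\le l<n$. Put $\gamma=\gamma_{n-1}$, $\varphi=f\circ\gamma$ and $J=f'\circ\gamma$. Then $J(\tau_j)=J_j$ for $j\le n$. Lemma 3.1(b), with $n-l+1$ points, yields

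$$Q_l-Jd_l=O_1(h^{n+w})\qquad(1\le l<n).\tag{12}$$

Since $\gamma'=d_0+\sum_{1\le l<n}\lambda_l'd_l$, the first bracket in (10) equals $\varphi'(\tau_j)+O(h^{n+w})$.

For the second bracket, put

$$\varepsilon=\gamma-\gamma_\nu=\sum_{l=\nu+1}^{n-1}\lambda_ld_l=O_1(h^{\nu+w}).$$

Taylor's formula gives

$$f\circ\gamma_\nu=\varphi-J\varepsilon+\int_0^1(1-\theta)f''(\gamma-\theta\varepsilon)(\varepsilon,\varepsilon)\,d\theta .$$

The integral is $O_1(h^{2\nu+2w})$. By the choice of $\nu$ we have $n\le2\nu+w$, so the integral is $O_1(h^{n+w})$. Differentiating at $\sigma_i$ and using (12), we find that the second bracket equals $\varphi'(\sigma_i)+O(h^{n+w})$.

The rule in (10) has $n+w-1$ nodes. Lemma 3.1(a) therefore gives $\rho_n=f(z_{n-1})+O(h^{n+w})$. Finally,

$$J_n=f'(x^*)+O(h),\qquad f(z_{n-1})=\big(f'(x^*)+O(h)\big)(z_{n-1}-x^*).$$

Hence $z_n-x^*=O(h^{n+w})$ and $d_n=O(h^{n+w-1})$. As $\deg\lambda_n\le n+w-1$ and $\lambda_n(0)=0$, the curve $\gamma_n$ is admissible. ∎

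For $w=1$ we may take $z_0=x$, and there are no vectors $u_i$. With $R=m$ we obtain the following result.

**Theorem 3.3** For any distinct $\tau_1=0,\tau_2,\dots,\tau_m\in[0,1)$, the process with $w=1$ and $z_0=x$ defines a scheme $F(x)=z_m$ with $m$ derivatives, storage 1 and order $m+1$.

**Remark 3.4** For $m=1$ this is Newton's method. For $m=2$ it is the method (2) with $\lambda=1/(2\tau_2)$.

## 4 Generating methods of nearly maximal order

To approach order $2m$ we apply a Radau rule along the final curve. Its tangents are not yet known when the first derivatives are discarded. However, the $Rw$ corrections of the curve involve only $R$ different polynomials, so $R$ sums of derivatives retain everything that is needed.

Let $N,r,w$ be positive integers, and put

$$R=\min\big(r-1,\lfloor N/w\rfloor\big),\qquad m'=\Big\lceil\frac{2N}{rw}\Big\rceil,\qquad \Lambda=1+\lceil\log_2r\rceil .$$

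Let $\tau_1=0,\tau_2,\dots,\tau_N\in[0,1)$ and $\hat b_1,\dots,\hat b_N$ be the nodes and weights of the Radau rule on $[0,1]$, which is exact up to degree $2N-2$. Choose any distinct $\sigma_1,\dots,\sigma_{w-1}\in(0,1)$ different from these nodes. One iteration has four stages.

**Stage 1.** Compute $z_0$ by the scheme of Theorem 3.3 with $w-1$ derivatives. If $w=1$, take $z_0=x$.

**Stage 2.** Perform the $Rw$ steps of Section 3. As the operators $J_j$ are evaluated, accumulate the sums

$$S_k=\sum_{j=1}^{Rw}\hat b_j\,\ell_k'(\tau_j)\,J_j,\qquad k=1,\dots,R.$$

Put $\gamma=\gamma_{Rw}$ and $z=z_{Rw}$.

**Stage 3.** Evaluating the remaining derivatives one at a time, compute

$$\rho=f(x)+\sum_{j=1}^{Rw}\hat b_jJ_jd_0+\sum_{k=1}^RS_k\big(z_{kw}-z_{(k-1)w}\big)+\sum_{j=Rw+1}^N\hat b_jf'(\gamma(\tau_j))\,\gamma'(\tau_j).$$

**Stage 4.** Starting from $z$, apply the scheme of Theorem 3.3 with $m'$ derivatives, using $\rho$ in place of $f(z)$. The result is $F(x)$.

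**Theorem 4.1** These stages define a scheme with storage $r$ and order $2N$. The number of derivatives it uses is at most

$$N+(w-1)\Lambda+\Big\lceil\frac{2N}{rw}\Big\rceil.\tag{13}$$

If $r=1$ or $w=1$, it can be arranged as a plain scheme with storage $r$.

**Proof.** By Theorem 3.3 and Lemma 3.2, the curve $\gamma$ is admissible and $z=x^*+O(h^a)$, where

$$a=(R+1)w\ge\min(rw,N).$$

We have $\gamma'=d_0+\sum_k\ell_k'\,(z_{kw}-z_{(k-1)w})$. Together with (11), this shows that

$$\rho=f(x)+\sum_{j=1}^N\hat b_j\,(f\circ\gamma)'(\tau_j).$$

Lemma 3.1(a) gives $\rho=f(z)+O(h^{2N})$.

Write $T(z,\rho)$ for the result of Stage 4. At $(z,\rho)=(x^*,0)$ all vectors of that stage vanish, and all inverted operators equal $f'(x^*)$. Hence $T$ is smooth, and so Lipschitz, near that point. By Theorem 3.3,

$$F(x)=T(z,f(z))+O(h^{2N})=x^*+O(h^{a(m'+1)})+O(h^{2N}).$$

Since $m'\ge1$ and $m'rw\ge2N$, we have $a(m'+1)\ge2N$. This proves the order.

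Stage 1 uses $w-1$ derivatives, the Radau nodes use $N$, and Stage 4 uses $m'$. The vectors $u_i$ are computed once for each $e\ge0$ with $2^e-1<R$, hence at most $\lceil\log_2r\rceil$ times. This proves (13).

The only retained operators are $S_1,\dots,S_R$, and $R\le r-1$. If $r=1$ there are none. If $w=1$ we may retain $J_1,\dots,J_R$ instead. ∎

## 5 Order barriers

In this section we fix a scheme with $m$ derivatives, storage $r$ and order $p=2m-D$, and we use the constants (6). Put

$$\omega_n(t)=\prod_{j=1}^n(t-c_j).$$

An index $n\in\{1,\dots,m\}$ is called *regular* if $\int_0^1\omega_n\ne0$. For such an index, let

$$\psi_n(t)=\int_0^t\omega_n\Big/\int_0^1\omega_n .$$

This polynomial has degree $n+1$ and $\psi_n(1)=1$. Its derivative vanishes at $c_1,\dots,c_n$, so the first $n$ evaluations do not detect it. With $s_j,\beta_j$ given by (7) for $\psi=\psi_n$, define a linear functional on all real polynomials by

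$$\mu_n(q)=\sum_{j=1}^m\big[b_js_j\,q'(c_j)+\beta_j\,q(c_j)\big]-q(1).\tag{14}$$

Note that $s_j=0$ for $j\le n+1$.

We shall use the following consequence of Euclidean division several times:

(∗) A nonzero functional that annihilates all multiples of a polynomial of degree $k$ is nonzero on some polynomial of degree less than $k$.

**Lemma 5.1** Let $n$ be regular, with $(2D+3)(n+1)<p$. Then $\mu_n\ne0$, and the least $\kappa_n$ such that $\mu_n(t^{\kappa_n})\ne0$ satisfies

$$2m-n-D-1\le\kappa_n\le2m-n.\tag{15}$$

**Proof.** Suppose that $\mu_n=0$, and let $Y$ be the set of Corollary 2.4. For $j\notin Y$, choose $q$ with $q(c_j)=1$ and $q'(c_j)=0$, having double zeros at $1$ and at all other $c_l$. Then $\beta_j=\mu_n(q)=0$.

Now take

$$g(t,s)=\int_0^s\prod_{j\in Y}(u-s_j)^2\,du .$$

Its degree in $s$ is at most $2D+3$, so (8) applies with $k=n+1$. The left-hand side of (8) is positive and the right-hand side is zero. This contradiction shows that $\mu_n\ne0$.

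Identity (8) with $g=s\,t^a$ says that $\mu_n(t^a)=0$ whenever $a+n+1<p$. This is the lower bound in (15). The upper bound follows from (∗), since $\mu_n$ annihilates all multiples of

$$(t-1)\prod_{j\le n}(t-c_j)\prod_{j>n}(t-c_j)^2 .\qquad∎$$

**Theorem 5.2** A plain scheme with $m$ derivatives, storage $r$ and order $2m-D$ satisfies

$$(2D+3)(2D+2r+3)\ge2m-D.\tag{16}$$

**Proof.** Put $n_0=D+r+1$ and suppose that (16) fails. Then $(2D+3)(2n_0+1)<p$, and in particular $2n_0<m$.

The polynomial $\omega_{n_0}^2$ has positive integral and is a linear combination of $\omega_{n_0},\dots,\omega_{2n_0}$. So some $n\in[n_0,2n_0]$ is regular, and Lemma 5.1 applies to it.

For this $n$ we have $\beta_j=\sum_{l>n}B_{jl}\psi_n'(c_l)$. By Lemma 2.2 with $i=n$, at most $r-1$ of the numbers $\beta_1,\dots,\beta_n$ are nonzero. Hence $\mu_n$ annihilates all multiples of a nonzero polynomial of degree at most $r+2(m-n)$. By (∗) and (15),

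$$2m-n-D-1\le\kappa_n\le r-1+2(m-n).$$

Thus $n\le D+r<n_0$, a contradiction. ∎

**Remark 5.3** A plain scheme of order $2m$, with $m\ge2$, must hold all $m$ derivatives at once. Indeed, (9) is then the Radau rule, whose nodes are distinct points of $[0,1)$ and whose weights are positive. The index $m-1$ is regular, since $\int_0^1\omega_{m-1}=b_m\omega_{m-1}(c_m)\ne0$.

For $\psi_{m-1}$ all $s_j$ vanish, and by Lemma 2.2 at most $r$ of the $\beta_j$ do not. The polynomial $g=s\prod_{\beta_j\ne0}(t-c_j)$ violates (8), which forces $m+r\ge2m$. For $m=2$, this shows that the extra storage noted in Remark 1.1 cannot be avoided by any scheme.

For general schemes one regular index is not enough, because a single stored sum may supply all of the corresponding $\beta_j$. We need many regular indices. We obtain them from the arithmetic of Legendre polynomials. Reduction modulo primes is a classical tool for these polynomials [13], and the device of applying a $p$-adic absolute value to arbitrary real numbers is borrowed from Monsky [10]. Below, $\pi$ denotes a prime and $\{\cdot\}$ the fractional part.

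**Lemma 5.4** Suppose that $4(D+1)\le\pi\le m/2$, $\pi^2>2m$ and $\frac14<\{m/\pi\}<\frac12$. Then some index $n$ with $\pi-1\le n\le\pi+D$ is regular.

**Proof.** By (9), $\omega_m$ is orthogonal on $[0,1]$ to all polynomials of degree at most $m-D-2$. Hence

$$\omega_m=\sum_{l=m-D-1}^ma_lP_l,\qquad P_l(t)=\sum_{k=0}^l(-1)^{l-k}\binom lk\binom{l+k}kt^k,$$

where the $P_l$ are the shifted Legendre polynomials. For these $l$ we have $\{l/\pi\}<\frac12$ and $2l<\pi^2$. The exponent of $\pi$ in the leading coefficient $\binom{2l}l$ of $P_l$ is therefore $\lfloor2l/\pi\rfloor-2\lfloor l/\pi\rfloor=0$.

Extend the $\pi$-adic absolute value of $\mathbb Q$ to a non-archimedean absolute value $|\cdot|_\pi$ on the field $\mathbb Q(c_1,\dots,c_m)$. For a nonzero polynomial $u=\sum u_kt^k$ over this field, let $\delta(u)$ be the largest $k$ at which $|u_k|_\pi$ is maximal. It is the degree of the polynomial obtained by dividing $u$ by a largest coefficient and passing to the residue field. Consequently $\delta(uv)=\delta(u)+\delta(v)$.

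Let $l_0$ be the largest $l$ at which $|a_l|_\pi$ is maximal. The $P_l$ have integer coefficients, so every coefficient of $\omega_m$ has absolute value at most $|a_{l_0}|_\pi$. The coefficient of $t^{l_0}$ attains this value, because $\pi\nmid\binom{2l_0}{l_0}$. Thus

$$\delta(\omega_m)\ge m-D-1\ge\pi .$$

Each factor $t-c_j$ has $\delta$ equal to $0$ or $1$, and at most $D+1$ factors have $\delta=0$. Hence there is an $n$ with $\delta(\omega_n)=\pi-1$, and it satisfies $\pi-1\le n\le\pi+D$.

Write $\omega_n=\sum u_kt^k$, so that

$$\int_0^1\omega_n=\sum_{k=0}^n\frac{u_k}{k+1}.$$

Since $n+1<2\pi$, only the denominator with $k=\pi-1$ is divisible by $\pi$. The numerator of this term has maximal absolute value. The term is therefore strictly larger, for $|\cdot|_\pi$, than all the others, and the sum is nonzero. ∎

To find enough such primes we use two known estimates.

- Let $V$ be a fixed smooth 1-periodic function. Uniformly for $X\ge2$ and $1\le m\le X^2$,
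$$\sum_{X<\pi\le5X/4}V(m/\pi)=\int_X^{5X/4}V(m/t)\,\frac{dt}{\log t}+O\Big(\frac X{\log^2X}\Big).\tag{17}$$
This is a special case of the equidistribution estimate of Matomäki, Radziwiłł, Shao, Tao and Teräväinen [9, Proposition 1.12(ii)].

- For even $k>0$ and $X\ge2$, with an absolute implied constant [11, Theorem 7.3],
$$\#\{\pi\le X:\ \pi+k\text{ is prime}\}=O\Big(\frac X{\log^2X}\prod_{\pi'\mid k}\Big(1+\frac1{\pi'}\Big)\Big),\tag{18}$$
where $\pi'$ runs over primes.

**Lemma 5.5** There are absolute constants $X_0,c_0>0$ with the following property. Let $X\ge X_0$, $10X\le m\le X^2$ and $H\ge1$. Then there is a set of at least $c_0X/(H+\log X)$ primes $\pi\in(X,5X/4]$ with $\frac14<\{m/\pi\}<\frac12$, any two of which differ by more than $H$.

**Proof.** Fix a smooth 1-periodic $V$ with $0\le V\le1$, not identically zero, that vanishes outside $(\frac14,\frac12)+\mathbb Z$. Substitute $u=m/t$ in (17). Then $|dt/du|\ge X^2/m$. The variable $u$ runs over an interval of length $m/(5X)\ge2$, which contains at least $m/(10X)$ disjoint intervals of length one.

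The integral in (17) is thus at least $X\int_0^1V\big/(10\log 2X)$. For large $X$, the number $v$ of primes in $(X,5X/4]$ with the required fractional part is therefore at least a constant times $X/\log X$.

Join two of these primes by an edge if they differ by at most $H$. The product in (18) is at most $\sum_{d\mid k}1/d$, and the sum of this quantity over $k\le H$ is at most $H\sum_d d^{-2}\le2H$. So the number of edges is $e=O(HX/\log^2X)$.

By Turán's theorem, the graph has an independent set of size at least $v^2/(v+2e)$. This is at least a constant times $X/(H+\log X)$. ∎

**Theorem 5.6** There is an absolute constant $c'>0$ such that every scheme with $m$ derivatives, storage $r$ and order $2m-D$ satisfies

$$r\,(D+2)\,(D+2+\log m)\ge c'm.\tag{19}$$

**Proof.** Put $\Delta=D+2$, and let $C$ be a large absolute constant. If $m\le C\Delta^2$, then (19) holds for any $c'\le1/C$. Otherwise put $X=\lfloor m/(10\Delta)\rfloor$. For $C$ large enough,

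$$\frac m{20\Delta}\le X\le\frac m{20},\qquad X\ge X_0,\qquad X\ge8\Delta,\qquad X^2\ge2m .$$

Apply Lemma 5.5 with $H=2\Delta$. Each prime obtained satisfies the hypotheses of Lemma 5.4, and we choose one regular index for each. This gives a set $\mathcal N$ of regular indices, any two of which differ by more than $D+1$, with

$$|\mathcal N|\ge\frac{c_0X}{2\Delta+\log X}\ge\frac{c_0m}{40\Delta(\Delta+\log m)}.\tag{20}$$

Every $n\in\mathcal N$ satisfies $n\ge X$ and $n+\Delta\le\frac54X+2\Delta\le\frac32X$. In particular

$$(2D+3)(n+1)\le3\Delta X<m\le p,$$

so Lemma 5.1 applies. The intervals (15) belonging to different $n\in\mathcal N$ are disjoint. Hence the numbers $\kappa_n$ are distinct, and the functionals $\mu_n$, $n\in\mathcal N$, are linearly independent.

Suppose that $|\mathcal N|\ge r$. For $n\in\mathcal N$ we have $\psi_n'(c_l)=0$ for $l\le X$. So $s_1=\dots=s_X=0$, and the vector $(\beta_j)_{j\le X}$ lies in the column space of the block $(B_{jl})_{j\le X<l}$. By Lemma 2.2, this space has dimension at most $r-1$.

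Some nontrivial combination $\mu$ of the $\mu_n$ therefore has no terms with $j\le X$ in (14). It annihilates all multiples of

$$(t-1)\prod_{j>X}(t-c_j)^2,$$

a polynomial of degree $2(m-X)+1$. It also annihilates all polynomials of degree at most $2(m-X)$, because

$$\kappa_n\ge2m-n-D-1>2m-2X\qquad(n\in\mathcal N).$$

By (∗), $\mu=0$, which contradicts the linear independence. Thus $r>|\mathcal N|$, and (20) gives (19). ∎

## 6 Maximal order and computational cost

We can now combine the constructions with the barriers.

**Theorem 6.1** For the schemes of Definition 2.1, the inequalities (3) and (4) hold for all $m,r\ge1$.

**Proof.** By (19), $(D+2+\log m)^2\ge c'm/r$. This is the lower bound in (3), with $c=\sqrt{c'}$.

For a plain scheme, (16) gives $(2D+4)(2D+2r+3)\ge2m$. With $\Delta=D+2$ it follows that $2\Delta(\Delta+r)\ge m$. Hence $4\Delta^2\ge m$ or $4\Delta r\ge m$, which proves the lower bound in (4).

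For the upper bounds, choose $w\ge1$ and put $M=(w-1)\Lambda+\lceil2m/(rw)\rceil$. If $M<m$, Theorem 4.1 with $N=m-M$ shows that the loss is at most $2M$. If $M\ge m$, this bound is trivial. The choice $w=\big\lceil\sqrt{2m/(r\Lambda)}\,\big\rceil$ gives

$$2M\le4\sqrt{2m\Lambda/r}+2,$$

which proves (3). For $r=1$ this scheme is plain and has loss at most $6\sqrt m+2$. The choice $w=1$ gives a plain scheme with storage $r$ and loss at most $4m/r+2$. These two schemes prove (4). ∎

Table 1 lists the cost of one iteration of the methods discussed above.

| Method | Values of $f$ | Values of $f'$ | Storage | Order |
|---|---|---|---|---|
| Newton | 1 | 1 | 1 | 2 |
| Family (2) | 1 | 2 | 1 | 3 |
| WNM$_\theta$ [12] | 1 | 2 | 2 | 4 |
| Theorem 3.3 | 1 | $m$ | 1 | $m+1$ |
| Theorem 4.1, $r=1$, $w=\lceil\sqrt{2N}\rceil$ | 1 | at most $N+2\sqrt{2N}+1$ | 1 | $2N$ |
| Theorem 4.1, $w=1$ | 1 | $N+\lceil2N/r\rceil$ | $r$ | $2N$ |

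Table 1: Evaluations, storage and order.

**Remark 6.2** Storing sums of derivatives is provably better than storing derivatives. For $r=\lceil\sqrt m\rceil$, every plain scheme loses at least $\frac14\sqrt m-2$, whereas the scheme of Section 4 loses only $O(m^{1/4}\sqrt{\log m})$. Even so, by (19), a loss that stays bounded as $m\to\infty$ requires at least a constant times $m/\log m$ stored operators. The last row of Table 1 shows that storage proportional to $m$ suffices.

**Remark 6.3** The bounds (4), and the bounds (3) for fixed $r$, are sharp up to constants. When $r$ grows with $m$, the logarithmic gap in (3) remains open. The barriers concern the schemes of Definition 2.1 and do not cover methods that use inner products, transposes or individual matrix entries. All results concern local order in exact arithmetic; we have not estimated error constants or radii of convergence.
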